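\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\gel}{\gamma_k^{\mathrm{ell}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}

\title{The Sample Complexity of Learning Variational Inequalities\\ and Degenerate Monotone Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

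\begin{abstract}
Lipschitz operators between Hilbert spaces cannot be learned at an algebraic rate in the number of samples. Holomorphic operators can, but they exclude obstacle problems and other variational inequalities. We determine the sample complexity of a class that contains these problems. Its members are solution operators of equations in which a known monotone balance equation is coupled to an unknown pointwise monotone relation between $k$ state variables and $k$ fluxes. The relation may be multivalued and degenerate, it may depend arbitrarily on the position, and the fluxes are never observed. For bounded states and fluxes and any input distribution, $m$ independent samples give an $L^2$-error of order $m^{-\min\{1/k,1/4\}}$, up to logarithms. For an elliptic balance equation the exponent improves to $\min\{1/k,2/(k+3)\}$. Both exponents are optimal, even for Gaussian inputs and adaptive randomized sampling, and any moment of order above two suffices for an algebraic rate. The proof rests on a covering theorem for maximal monotone graphs. In contrast, we show that the best $s$-term Hermite approximation of a single obstacle-to-solution operator converges more slowly than every power of $s$.
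\end{abstract}

\noindent\textbf{Keywords:} Operator learning; Sample complexity; Variational inequalities; Maximal monotone operators.

\section{Introduction}

We study the recovery of solution operators of nonsmooth equations from finitely many input--output pairs. Section~\ref{sec:lit} describes the open problem that motivates this work and reviews related results. Section~\ref{sec:con} presents our results, Section~\ref{sec:lim} states their limitations, and Section~\ref{sec:not} fixes notation.

\subsection{Motivation and literature review}\label{sec:lit}

\subsubsection{The curse of sample complexity}

Holomorphic operators can be learned at algebraic rates \cite{ADM,HWZ}. The solution operators of variational inequalities are typically not even differentiable. Motivated by the obstacle problem, Adcock, Griebel and Maier \cite{AGM} therefore studied Lipschitz operators under Gaussian measures. They proved that Lipschitz operators of unit Gaussian Sobolev norm cannot be recovered at an algebraic rate from adaptive linear samples, and that a truncated Hermite expansion is an optimal method. Point samples are treated in \cite{KLM,AMP,AGM2}. For input variances of order $j^{-\tau}$ and infinite-dimensional outputs, Liu \cite{Liu} found the minimax error on the Lipschitz ball from independent samples to be of order $(\log m)^{-\tau/2}$.

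These bounds concern all Lipschitz operators. They leave open whether variational inequalities are hard to learn. The authors of \cite{AGM} ask for spaces that describe the operators of applications better than the Lipschitz and holomorphic classes do. The survey \cite[Sec.~4]{BFN} asks for practically relevant classes with algebraic minimax sample complexity. We give such a class and find its optimal exponents.

\subsubsection{Learning equations and constitutive laws}

Solution operators of linear elliptic equations can be learned from very few samples \cite{BHT}. For nonlinear equations, one can learn the local differential operator and then invert it. Hosseini et al.\ \cite{Hos} prove error bounds for this approach under smoothness assumptions. The splitting of a problem into known balance equations and an unknown material law is the basis of data-driven mechanics \cite{KO,CO}. Approximation results for variational inequalities and maximal monotone operators appear in \cite{SS,FKY}.

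Constraints, friction and phase transitions lead to laws with jumps at unknown locations. Such laws cannot be approximated uniformly from a finite list, and a degenerate equation gives no control of the variables on which its law acts. We are not aware of a published algebraic sample complexity bound for arbitrary monotone laws.

\subsubsection{Entropy and online prediction}

Several of our tools have a history. Correcting a model by testing it against the difference between predicted and observed solutions is used in parameter identification \cite{HS} and in online inverse optimization \cite{BPS}. Generalization bounds for inverse variational inequalities in finite dimensions are given in \cite{BGP}. We use exponential weights and online-to-batch conversion \cite{CL}, their chained versions \cite{GG,CGGG}, and a quadratic offset as in \cite{RS}. Our covering theorem is a counterpart of Bronshtein's entropy bound for convex functions \cite{Bro}, for monotone graphs that need not have a potential. The new ingredients are this theorem, its refinement for nearby points, and a way of chaining with the one-sided comparisons that it provides.

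\subsection{Contributions}\label{sec:con}

We consider operators $F\colon X\mapsto u$, with values in a Hilbert space $\cY$, that are defined by
\begin{equation}\label{eq:problem}
 p=E(X)+Du,\qquad -D^*\sigma\in B_X(u),\qquad (p(x),\sigma(x))\in A_x\quad\text{for a.e. }x\in\Omega .
\end{equation}
The \emph{state} $p$ and the \emph{flux} $\sigma$ are $\R^k$-valued fields on $\Omega$. The map $E$, the linear operator $D$ (for instance a gradient) and the monotone operator $B_X$ are known. The \emph{law} $(A_x)_{x\in\Omega}$ is unknown, and each $A_x$ is an arbitrary monotone subset of $\R^k\times\R^k$. The learner sees only pairs $(X,F(X))$. We call the problem \emph{elliptic} if the $\cY$-norm of $u$ controls the $L^2$-norm of $Du$. Section~\ref{sec:class} gives precise definitions. It also shows that \eqref{eq:problem} covers obstacle problems with known or unknown obstacles, Stefan and porous medium equations, and $p$-Laplace and total variation flows. Set
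\begin{equation}\label{eq:exp}
 \gamma_k:=\min\Big\{\frac1k,\frac14\Big\},\qquad
 \gel:=\min\Big\{\frac1k,\frac2{k+3}\Big\},\qquad
 \delta_m:=\min\Big\{1,\frac{\log^3(em)}m\Big\}.
\end{equation}

\noindent\textit{1.} Our main contribution, proved in Sections~\ref{sec:local} and~\ref{sec:main}, is that no such problem suffers from the curse of sample complexity.

\begin{result}[Algebraic sample complexity (Theorem~\ref{thm:main}(a))]
Suppose that states and fluxes are bounded by $M$ in $L^q$, jointly in $X$ and $x$, for some $2<q\le\infty$. For every input distribution, $m$ independent samples determine $F$ up to a root mean square $L^2$-error of $CM\delta_m^{\gamma(1-2/q)}$. Here $\gamma=\gamma_k$ in general, $\gamma=\gel$ in the elliptic case, and $C$ depends only on $k$.
\end{result}

The bound does not involve the dimensions of the input and output spaces, the spectrum of the input distribution, or any regularity of the law.

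\medskip\noindent\textit{2.} In Section~\ref{sec:main} we also prove matching lower bounds.

\begin{result}[Optimal exponents (Theorem~\ref{thm:main}(b))]
For $q=\infty$ and every $k$, neither $\gamma_k$ nor $\gel$ can be increased. This holds for every infinite-dimensional Gaussian input distribution, even if the sample points are chosen adaptively and at random.
\end{result}

\noindent\textit{3.} In Section~\ref{sec:poly} we show that the optimal method for the class of \cite{AGM} fails on the example that motivated that class.

\begin{result}[Failure of Hermite approximation (Theorem~\ref{thm:hermite})]
For the obstacle problem on the unit square, with an explicit smooth load and standard Gaussian random obstacles, the best $s$-term Hermite approximation error decays more slowly than every power of $s$.
\end{result}

By Result~1, this operator belongs to a class of obstacle problems with unknown load and reaction term that is learnable at every rate $m^{-\beta}$ with $\beta<1/2$.

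\subsection{Limitations and future work}\label{sec:lim}

Our results concern the number of samples. The estimator mixes exponentially many candidate laws and solves nonlinear problems at each evaluation, and we do not provide an efficient version. The data are exact, and $E$, $D$ and $B$ must be known. The exponents are optimal over all problems with a given $k$, so a particular equation may be easier. We do not claim that the factor $1-2/q$ is optimal.

\subsection{Basic notation}\label{sec:not}

Throughout, $(\cX,\mu)$ is a probability space and $\cY$ is a real separable Hilbert space. The Euclidean norm is $|\cdot|$, and $\|G\|_{L^2_\mu}^2:=\int\|G(X)\|_\cY^2\,d\mu(X)$. In Sections~\ref{sec:local} and~\ref{sec:main}, the letters $c$ and $C$ denote positive constants that depend only on $k$.

\section{Operators governed by local monotone laws}\label{sec:class}

\subsection{Preliminaries}

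A set $A\subset\R^k\times\R^k$ is \emph{monotone} if $(\sigma-\sigma')\cdot(p-p')\ge0$ for all $(p,\sigma),(p',\sigma')\in A$. It is \emph{maximal monotone} if no larger set is monotone. The same terms apply to subsets of $\cV\times\cV^*$ for a Hilbert space $\cV$. Let $\cA$ be the family of all maximal monotone subsets of $\R^k\times\R^k$ on which $|\sigma|\le1$. We use three classical facts; see \cite{Min} and \cite[Ch.~II]{Bre}.

\begin{itemize}
\item[(M1)] If $A\in\cA$, every $z\in\R^k$ equals $p+\sigma$ for exactly one $(p,\sigma)\in A$. We write this pair as $\zeta_A(z)=(z-s_A(z),s_A(z))$. The map $s_A$ is $1$-Lipschitz.
\item[(M2)] Every monotone set on which $|\sigma|\le1$ is contained in a member of $\cA$ (the Debrunner--Flor extension theorem).
\item[(M3)] For $A\in\cA$ and $\lambda>0$ there is a Lipschitz monotone map $a\colon\R^k\to\R^k$, the Yosida approximation, such that $(p-\lambda a(p),a(p))\in A$ for all $p$. In particular, $|a|\le1$.
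\end{itemize}

\subsection{The class $\cF_q(M)$}

\begin{definition}[Structure]
A \emph{structure of rank $k$} consists of the following objects.
\begin{itemize}
\item[(i)] A probability space $(\Omega,\nu)$ such that $\cH:=L^2_\nu(\Omega;\R^k)$ is separable.
\item[(ii)] A measurable map $E\colon\cX\to\cH$ and a closed linear operator $D\colon\cV\subset\cY\to\cH$. We equip $\cV$ with the graph norm and write $D^*\colon\cH\to\cV^*$ for the adjoint.
\item[(iii)] Maximal monotone operators $B_X\subset\cV\times\cV^*$, $X\in\cX$, whose resolvents are measurable in $X$ and which satisfy
\begin{equation}\label{eq:strong}
 \langle b-b',u-u'\rangle\ge\|u-u'\|_\cY^2\qquad\text{for all }b\in B_X(u),\ b'\in B_X(u').
\end{equation}
\end{itemize}
The structure is \emph{elliptic} if $\|Du\|_\cH\le\|u\|_\cY$ for all $u\in\cV$.
\end{definition}

\begin{definition}[The class $\cF_q(M)$]
Fix a structure, $2<q\le\infty$ and $M>0$. A measurable map $F\colon\cX\to\cV$ belongs to $\cF_q(M)$ if there are monotone sets $A_x\subset\R^k\times\R^k$, $x\in\Omega$, and a measurable map $\sigma\colon\cX\to\cH$ such that $u=F(X)$ and $\sigma=\sigma(X)$ satisfy \eqref{eq:problem} for every $X$, and
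\begin{equation}\label{eq:moment}
 \big\|\max\{|p|,|\sigma|\}\big\|_{L^q(\mu\otimes\nu)}\le M .
\end{equation}
\end{definition}

No condition is placed on the dependence of $A_x$ on $x$. By \eqref{eq:strong}, the law determines $F$.

\subsection{Examples}

In each example, \eqref{eq:moment} is a standard a priori estimate. The examples are not used in the proof of Theorem~\ref{thm:main}. We say that a law has \emph{polynomial growth} if $|\sigma|\le K(1+|p|)^K$ on all $A_x$, for a fixed $K\ge1$.

\begin{example}[The obstacle-to-solution operator]\label{ex:obstacle}
Let $\Omega=(0,1)^2$ and $\cX=\cY=H_0^1(\Omega)$, with norm $\|\nabla u\|_{L^2}$. Let $k=1$, $E=0$ and $Du=u$, and let $B_X$ be $-\Delta$ plus the normal cone of $\{u\ge X\}$. This structure is elliptic, and \eqref{eq:problem} reads
\[
 u\ge X,\qquad \int_\Omega\nabla u\cdot\nabla(w-u)+\sigma(w-u)\,dx\ge0\quad\forall w\ge X,\qquad (u(x),\sigma(x))\in A_x .
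\]
The law $A_x=\R\times\{-f(x)\}$ gives the operator of \cite{AGM} with load $f$. Consider any maximal monotone law of polynomial growth. Taking $w=X$ and using monotonicity, we obtain
\[
 \|X-u\|_\cY^2\le\langle X,X-u\rangle_\cY+K\int_\Omega(1+|X|)^K|X-u|\,dx .
\]
Hence $\|u\|_\cY\le C_K(1+\|X\|_\cY)^K$. The Sobolev embedding and Fernique's theorem now give \eqref{eq:moment} for every Gaussian $\mu$ and every $q<\infty$, with $M=M(q,K,\mu)$.
\end{example}

\begin{example}[Unknown obstacles]
Keep $\cY$ and $D$, now on $\Omega=(0,1)^n$, and let $B_X(u)=-\Delta u-X$. Let $A_x$ be the normal cone of $[\psi(x),\infty)$, where $\psi\in W^{2,\infty}(\Omega)$ is unknown, $|\Delta\psi|\le K$, and $\psi\le0$ on $\partial\Omega$. The Lewy--Stampacchia inequality \cite{Rod} gives $|\sigma|\le|X|+K$. Thus \eqref{eq:moment} holds whenever $\E\|X\|_{L^q}^q<\infty$.
\end{example}

\begin{example}[Degenerate evolution equations]
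Let $\Omega=(0,1)\times O$, with $\nu$ proportional to $e^{-2t}\,dt\,dx$. Let $B_X=\partial_t$ with initial value $X$. The weight, which we use in all time integrals, yields \eqref{eq:strong}.

If $O$ is the $n$-dimensional torus, $\cY=L^2_\nu(\Omega)$ and $D=\nabla$, then $k=n$ and the equation is $\partial_tu=\operatorname{div}\sigma$ with $(\nabla u,\sigma)\in A$. This includes $p$-Laplace and total variation flows. If $O=(0,1)^n$, $\cY=L^2(0,1;H^{-1}(O))$ and $Du=u$, then $k=1$ and the equation is $\partial_tu=\Delta\sigma$ with $(u,\sigma)\in A$. This includes porous medium and Stefan problems. Neither structure is elliptic.

Suppose, for instance, that $A\ni(0,0)$ is a position-independent subdifferential of polynomial growth. Then the $L^q$-norms of the spatial partial derivatives of $u$ in the first case, and of $u$ in the second, do not increase in time \cite{BC,Vaz}. So \eqref{eq:moment} holds for all $q<\infty$ if $X$ is a Gaussian field with $C^1$ paths.
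\end{example}

\begin{example}[Coefficients as inputs]
Consider $-\operatorname{div}a(x,X(x),\nabla u)=f$ in $H_0^1((0,1)^n)$. Suppose that the unknown $a$ is $L$-Lipschitz in its second argument and strongly monotone with constant $2$ in its third. Take $B_X(u)=-\Delta u-f$, $E(X)=(X,0)$ and $Du=(0,\nabla u)$. The map $(e,g)\mapsto(L^2e/4,\,a(x,e,g)-g)$ is monotone by Young's inequality. The equation therefore has the form \eqref{eq:problem}, with an elliptic structure of rank $n+1$.
\end{example}

\section{Covering and predicting monotone laws}\label{sec:local}

This section takes place in $\R^k$. We first cover the family $\cA$ and then solve a prediction problem that will be posed at every point of $\Omega$.

\subsection{A covering theorem}

For two points of one monotone graph, $(\sigma-\sigma')\cdot(p'-p)\le0$. We regard two graphs as close if this inequality nearly holds when one point is taken from each.

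\begin{theorem}[Covering of monotone graphs]\label{thm:cover}
Let $\eta,r\in(0,1]$. The family $\cA$ can be partitioned into at most $\exp\cN(\eta,r)$ classes, where
\begin{equation}\label{eq:entropy}
 \cN(\eta,r):=C\,\frac{(\eta r)^{(1-k)/2}}{\max\{\eta,\sqrt{\eta r}\}}\,\log\frac2{\eta r},
\end{equation}
such that the following holds. If $A$ and $A'$ lie in one class, $(p,\sigma)\in A$ with $|p|\le1$, and $(p',\sigma')\in A'$, then
\begin{equation}\label{eq:bracket}
 (\sigma-\sigma')\cdot(p'-p)\le C_1\eta\,(r+|p'-p|),\qquad C_1=C_1(k).
\end{equation}
\end{theorem}

\begin{proof}
Put $t:=\sqrt{\eta r}$ and $h:=\max\{\eta,t\}\le1$. Let $S$ be the set of all $z$ with $|z|\le4\sqrt k$ that have at least one coordinate in $h\mathbb Z$. It lies in $O(1/h)$ hyperplanes, so it contains a $t$-net $Z$ with $|Z|\le Ch^{-1}t^{1-k}$. Divide the unit ball into at most $Ct^{-2k}$ cells of diameter at most $t^2$. Put $A$ and $A'$ in one class if $s_A(z)$ and $s_{A'}(z)$ lie in the same cell for every $z\in Z$. This gives the count \eqref{eq:entropy}.

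Let $\zeta=(p,\sigma)$ and $\zeta'=(p',\sigma')$ be as in the statement. Write
\[
 z:=p+\sigma,\qquad z':=p'+\sigma',\qquad d:=|z'-z|,\qquad \Delta:=|p'-p| .
\]
Then $|z|\le2$ and $d\le\Delta+2$. With the quadratic form $Q(p,\sigma):=p\cdot\sigma$, the left-hand side of \eqref{eq:bracket} is $-Q(\zeta'-\zeta)$.

\emph{Case 1: $d\le4\sqrt k\,h$.} There is $z_0\in Z$ with $|z-z_0|\le2h$. By (M1),
\[
 |\sigma-\sigma'|\le|z-z_0|+t^2+|z_0-z'|\le Ch ,
\]
and hence also $\Delta\le Ch$. Therefore $-Q(\zeta'-\zeta)\le Ch\min\{h,\Delta\}$. This is at most $C\eta\Delta$ if $h=\eta$, and at most $C\eta r$ if $h=t$.

\emph{Case 2: $d>4\sqrt k\,h$.} Let $\ell:=\min\{d,4\sqrt k\}$ and $z_\theta:=(1-\theta)z+\theta z'$. The points $z_\theta$ with $\ell/4\le\theta d\le\ell/2$ have norm at most $2+2\sqrt k\le 4\sqrt k$. They form a segment of length at least $\sqrt k\,h$, along which some coordinate changes by at least $h$. So one of these points lies in $S$. Fix the corresponding $\theta$ and a point $z_0\in Z$ with $|z_\theta-z_0|\le t$. Note that $\theta\le1/2$ and $1/\theta\le4d/\ell\le4(1+\Delta)$.

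Set $\zeta_0:=\zeta_{A'}(z_0)$. Monotonicity of $A'$ gives $Q(\zeta'-\zeta_0)\ge0$. The point $\zeta_0$ lies within $2t^2$ of $\zeta_A(z_0)\in A$, and both $\zeta$ and $\zeta_0$ have norm at most $C$. So monotonicity of $A$ gives $Q(\zeta-\zeta_0)\ge-Ct^2$. With $\zeta_\theta:=(1-\theta)\zeta+\theta\zeta'$, every quadratic form satisfies
\[
 (1-\theta)Q(\zeta-\zeta_0)+\theta Q(\zeta'-\zeta_0)=Q(\zeta_\theta-\zeta_0)+\theta(1-\theta)Q(\zeta'-\zeta).
\]
Since $Q(p,\sigma)\le|p+\sigma|^2/4$, we have $Q(\zeta_\theta-\zeta_0)\le|z_\theta-z_0|^2/4\le t^2/4$. Consequently,
\[
 -Q(\zeta'-\zeta)\le\frac{Ct^2}{\theta(1-\theta)}\le C\eta r(1+\Delta)\le C\eta(r+\Delta).\qedhere
\]
\end{proof}

Two features of this proof produce the sharp exponents. A net of mesh $t$ gives accuracy $t^2$, although the graphs have no smoothness. Moreover, when only points at distance about $r$ matter, the net is needed only on a sparse family of hyperplanes.

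\subsection{Prediction without observing the flux}

In round $i=1,\dots,m$, a player announces a monotone map $\hat a_i\colon\R^k\to\R^k$ and then receives two vectors $\hat p_i$ and $p_i$. A third vector $\sigma_i$ remains hidden. We write
\[
 \Delta_i:=\hat p_i-p_i,\qquad \rho_i:=\max\{|p_i|,|\sigma_i|\}.
\]

\begin{proposition}[Local prediction]\label{prop:game}
Let $m\in\mathbb N$ and $R>0$, and let $(\gamma,\vartheta)$ be either $(\gamma_k,0)$ or $(\gel,3/4)$. There are a Lipschitz monotone map $\kappa$, finitely many bounded Lipschitz monotone maps $a_v$, and probability weights $\pi_{i,v}$ that are continuous functions of $(\hat p_l,p_l)_{l<i}$, such that the maps $\hat a_i:=\kappa+\sum_v\pi_{i,v}a_v$ satisfy
\begin{equation}\label{eq:game}
 \sum_{i=1}^m(\sigma_i-\hat a_i(\hat p_i))\cdot\Delta_i
 \le\vartheta\sum_{i=1}^m|\Delta_i|^2+CmR^2\delta_m^{2\gamma}+C\sum_{i=1}^m\rho_i^2\one_{\{\rho_i>R\}}
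\end{equation}
whenever the set $\{(p_i,\sigma_i):i\le m\}$ is monotone. The $\hat p_i$ are arbitrary. If $\vartheta=0$, then $\kappa$ is strongly monotone.
\end{proposition}

\begin{proof}
After dividing all vectors by $R$, we may assume that $R=1$. Put $\varepsilon:=\delta_m^\gamma$ and
\[
 (\alpha,r):=(\varepsilon^2,1)\quad\text{if }\vartheta=0,\qquad
 (\alpha,r):=(1,\varepsilon)\quad\text{if }\vartheta=3/4 .
\]
In both cases $\alpha r^2=\varepsilon^2$. Let $C_0:=2C_1+2$, and let $J\ge1$ be the smallest integer with $C_02^{-J}\le\alpha r$.

\emph{Step 1: A tree of laws.} The root of the tree is $\cA$. Its nodes at depth $j\le J$ are the nonempty classes of the common refinement of the partitions from Theorem~\ref{thm:cover} for $\eta=2^{-1},\dots,2^{-j}$. A node at depth $j$ has at most $\exp\cN(2^{-j-1},r)$ children. For two leaves $v,v'$, let $j(v,v')$ be the depth of their deepest common ancestor, with $j(v,v)=J$.

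From each leaf $v$ choose one graph, and let $a_v$ be its Yosida approximation with $\lambda=2^{-J}r$. By (M2), some $A^*\in\cA$ contains all pairs $(p_i,\sigma_i)$ with $\rho_i\le1$. Let $v^*$ be the leaf that contains $A^*$, and set $w_{i,j}:=C_02^{-j}(r+|\Delta_i|)$. We claim that
\begin{equation}\label{eq:onesided}
 \sigma_i\cdot\Delta_i\le a_v(\hat p_i)\cdot\Delta_i+w_{i,j(v^*,v)}\qquad\text{for every leaf $v$, if }\rho_i\le1 .
\end{equation}
Write $j=j(v^*,v)$ and $\sigma'=a_v(\hat p_i)$. For $j=0$, the claim follows from $|\sigma_i-\sigma'|\le2$. For $j\ge1$, apply \eqref{eq:bracket} with $p'=\hat p_i-\lambda\sigma'$. This gives
\[
 (\sigma_i-\sigma')\cdot\Delta_i\le C_12^{-j}(r+|\Delta_i|+\lambda)+2\lambda\le w_{i,j}.
\]

\emph{Step 2: Surrogate gains.} Near a jump, the numbers $a_v(\hat p_i)\cdot\Delta_i$ can differ widely between neighbouring leaves. We therefore replace them by their lower envelope
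\[
 g_i(v):=\min_{v'}\big\{a_{v'}(\hat p_i)\cdot\Delta_i+w_{i,j(v,v')}\big\},
\]
which the player can compute. It satisfies
\begin{equation}\label{eq:surrogate}
 \begin{gathered}
 g_i(v)\le a_v(\hat p_i)\cdot\Delta_i+w_{i,J},\qquad |g_i(v)-g_i(v')|\le w_{i,j(v,v')},\\
 g_i(v^*)\ge\sigma_i\cdot\Delta_i-2\rho_i|\Delta_i|\one_{\{\rho_i>1\}} .
 \end{gathered}
\end{equation}
The first inequality follows by taking $v'=v$ in the minimum. The second holds because $j(v,v'')\ge\min\{j(v,v'),j(v',v'')\}$ for any three leaves. The third follows from \eqref{eq:onesided} if $\rho_i\le1$, and from $g_i\ge-|\Delta_i|$ otherwise.

\emph{Step 3: Exponential weights at every node.} Let $\beta_j:=\alpha4^j/(C_0^2J)$. In round $i$, a node $U$ at depth $j<J$ gives each child $U'$ a probability proportional to $\exp(\beta_j\sum_{l<i}g_l(U'))$. Working upwards from the leaves, we define $g_i(U)$ as the average of the $g_i(U')$ under these probabilities. Let $\pi_{i,v}$ be the product of the probabilities on the path from the root to $v$, and put $\bar a_i:=\sum_v\pi_{i,v}a_v$. These weights are continuous functions of the past. By \eqref{eq:surrogate},
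\[
 g_i(\mathrm{root})=\sum_v\pi_{i,v}g_i(v)\le\bar a_i(\hat p_i)\cdot\Delta_i+w_{i,J}.
\]

Again by \eqref{eq:surrogate}, the gains of the children of $U$ lie in an interval of length $w_{i,j}$. Hoeffding's lemma shows that $\log\sum_{U'}\exp(\beta_j\sum_{l\le i}g_l(U'))$ increases by at most $\beta_jg_i(U)+\beta_j^2w_{i,j}^2/8$ in round $i$. Hence every child $U'$ satisfies
\[
 \sum_i\big(g_i(U')-g_i(U)\big)\le\frac{\cN(2^{-j-1},r)}{\beta_j}+\frac\alpha{4J}\sum_i(r^2+|\Delta_i|^2).
\]
We add these inequalities along the path from the root to $v^*$. Using \eqref{eq:surrogate} and $w_{i,J}\le\alpha r(r+|\Delta_i|)\le2\alpha r^2+\alpha|\Delta_i|^2/4$, we obtain
\begin{equation}\label{eq:regret}
 \sum_i(\sigma_i-\bar a_i(\hat p_i))\cdot\Delta_i
 \le\Sigma+3m\varepsilon^2+\sum_i\Big(\frac\alpha2|\Delta_i|^2+2\rho_i|\Delta_i|\one_{\{\rho_i>1\}}\Big),
\end{equation}
where $\Sigma:=\sum_{j<J}\cN(2^{-j-1},r)/\beta_j$.

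\emph{Step 4: The entropy sum.} Let $L:=\log(2/\varepsilon)$. Then $J\le CL$, and each $\eta=2^{-j-1}$ in the sum satisfies $c\alpha r\le\eta\le1$. By \eqref{eq:entropy},
\[
 \frac{\eta^2\cN(\eta,r)}\alpha\le
 \begin{cases}
 CL\,\varepsilon^{-2}\eta^{2-k/2}\le CL\max\{\varepsilon^{-2},\varepsilon^{2-k}\},&\vartheta=0,\\[2pt]
 CL\,\varepsilon^{(1-k)/2}\eta^{(3-k)/2}\le CL\max\{\varepsilon^{(1-k)/2},\varepsilon^{2-k}\},&\vartheta=3/4 .
 \end{cases}
\]
In both cases the maximum equals $\varepsilon^{2-1/\gamma}=\varepsilon^2/\delta_m$. Since $L\le C\log(em)$, and $L=\log 2$ if $\delta_m=1$, it follows that $\Sigma\le CL^3\varepsilon^2/\delta_m\le Cm\varepsilon^2$.

\emph{Step 5: The choice of $\kappa$.} If $\vartheta=3/4$, take $\kappa=0$. Then \eqref{eq:game} follows from \eqref{eq:regret} and $2\rho_i|\Delta_i|\le|\Delta_i|^2/4+4\rho_i^2$.

If $\vartheta=0$, take $\kappa(p):=\alpha p+p-\Pi p$, where $\Pi$ is the projection onto the closed unit ball. We drop the index $i$. First, $\alpha\hat p\cdot\Delta\ge\frac\alpha2(|\Delta|^2-|p|^2)$. Second, $(\hat p-\Pi\hat p)\cdot\Delta$ is nonnegative if $\rho\le1$, and it is at least $|\Delta|^2-2\rho|\Delta|$ if $\rho>1$. Therefore
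\[
 \frac\alpha2|\Delta|^2+2\rho|\Delta|\one_{\{\rho>1\}}-\kappa(\hat p)\cdot\Delta\le\frac{\varepsilon^2}2+5\rho^2\one_{\{\rho>1\}} .
\]
Subtracting $\sum_i\kappa(\hat p_i)\cdot\Delta_i$ from both sides of \eqref{eq:regret} gives \eqref{eq:game}.
\end{proof}

\section{Optimal sampling rates}\label{sec:main}

\subsection{Sampling algorithms and main result}

An \emph{adaptive randomized algorithm} chooses points $X_1,\dots,X_m\in\cX$ one at a time. Each choice is a measurable function of a random seed and of the values of $F$ seen so far. The algorithm then returns a map $\widehat F\colon\cX\to\cY$ that is jointly measurable in the seed, the data and its argument. We set
\[
 e_m(\cF):=\inf_{\text{algorithms}}\ \sup_{F\in\cF}\big(\E\|F-\widehat F\|_{L^2_\mu}^2\big)^{1/2}.
\]
Independent sampling from $\mu$ is a special case. Recall the quantities in \eqref{eq:exp}.

\begin{theorem}[Sample complexity of local monotone laws]\label{thm:main}
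Let $k\in\mathbb N$.
\begin{itemize}
\item[(a)] Fix a structure of rank $k$, and let $2<q\le\infty$, $M>0$ and $m\in\mathbb N$. Let $\gamma=\gel$ if the structure is elliptic, and $\gamma=\gamma_k$ otherwise. There is an estimator $\widehat F$, based on $(X_i,F(X_i))_{i\le m}$ and not depending on $\mu$, such that for independent $X_i\sim\mu$,
\[
 \sup_{F\in\cF_q(M)}\big(\E\|F-\widehat F\|_{L^2_\mu}^2\big)^{1/2}\le CM\delta_m^{\gamma(1-2/q)} .
\]
\item[(b)] Let $\mu$ be a centered nondegenerate Gaussian measure on an infinite-dimensional separable Hilbert space. There is a structure of rank $k$ such that
\[
 e_m\big(\cF_\infty(1+\sqrt k)\big)\ge c\,m^{-\gamma}\log^{-3/2}(em)\qquad\text{for all }m\in\mathbb N,
\]
with $\gamma=\gamma_k$. There is an elliptic structure of rank $k$ for which the same holds with $\gamma=\gel$. Whenever $\gamma=1/k$, the logarithm can be omitted.
\end{itemize}
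\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

For the upper bound we run one copy of the player from Proposition~\ref{prop:game} at each point of $\Omega$. The copies interact only through the solution of the current model problem. The lower bound uses two constructions, one for the exponent $1/k$ and one for the remaining exponents.

\subsubsection{Upper bound}

Take $\vartheta=3/4$ in the elliptic case and $\vartheta=0$ otherwise, and put $R:=M\delta_m^{-2\gamma/q}$. Let $u_i:=F(X_i)$, let $p_i:=E(X_i)+Du_i$, and let $\sigma_i$ be the corresponding flux. The state $p_i$ can be computed from the data.

Suppose that $\hat p_1,\dots,\hat p_{i-1}\in\cH$ have been constructed. Let $\hat a_i(x,\cdot)$ be the map that Proposition~\ref{prop:game} assigns to $(\hat p_l(x),p_l(x))_{l<i}$. For $X\in\cX$, define $\widehat F_i(X)$ as the solution $\hat u\in\cV$ of
\begin{equation}\label{eq:model}
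 -D^*\hat a_i\big(\cdot,E(X)+D\hat u\big)\in B_X(\hat u).
\end{equation}
Appendix~\ref{app} shows that this solution exists, is unique and is measurable. Set $\hat u_i:=\widehat F_i(X_i)$ and $\hat p_i:=E(X_i)+D\hat u_i$. The estimator is
\[
 \widehat F:=\frac1m\sum_{i=1}^m\widehat F_i .
\]

Since $\hat p_i-p_i=D(\hat u_i-u_i)$, inequality \eqref{eq:strong} gives
\[
 \|\hat u_i-u_i\|_\cY^2\le\int_\Omega\big(\sigma_i(x)-\hat a_i(x,\hat p_i(x))\big)\cdot\big(\hat p_i(x)-p_i(x)\big)\,d\nu(x).
\]
For almost every $x$, all pairs $(p_i(x),\sigma_i(x))$ lie in the monotone set $A_x$. We sum over $i$ and apply \eqref{eq:game} under the integral. If $\vartheta\ne0$, we also use $\|\hat p_i-p_i\|_\cH\le\|\hat u_i-u_i\|_\cY$. The result is
\begin{equation}\label{eq:online}
 (1-\vartheta)\sum_{i=1}^m\|\widehat F_i(X_i)-F(X_i)\|_\cY^2
 \le CmR^2\delta_m^{2\gamma}+C\sum_{i=1}^m\int_\Omega\rho_i^2\one_{\{\rho_i>R\}}\,d\nu .
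\end{equation}
By \eqref{eq:moment}, each integral on the right has expectation at most $M^qR^{2-q}$ if $q<\infty$, and zero if $q=\infty$. Our choice of $R$ gives $R^2\delta_m^{2\gamma}=M^2\delta_m^{2\gamma(1-2/q)}$, which for finite $q$ also equals $M^qR^{2-q}$. Since $\widehat F_i$ is independent of $X_i$, the $i$th term on the left has expectation $\E\|\widehat F_i-F\|_{L^2_\mu}^2$. By convexity,
\[
 \E\|\widehat F-F\|_{L^2_\mu}^2\le\frac1m\sum_{i=1}^m\E\|\widehat F_i-F\|_{L^2_\mu}^2\le CM^2\delta_m^{2\gamma(1-2/q)} .
\]
This proves (a). \qed

\subsubsection{Lower bound}

Let $\xi_1,\xi_2,\dots$ be the normalized coordinates of $X$ in an eigenbasis of the covariance of $\mu$. They are independent standard Gaussians. In all constructions we take
\[
 B_X(u):=\langle u,\cdot\rangle_\cY-\langle E(X),D\,\cdot\rangle_\cH ,
\]
so that the balance equation reads
\begin{equation}\label{eq:balance}
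 \langle u,w\rangle_\cY+\langle\sigma-E(X),Dw\rangle_\cH=0\qquad\text{for all }w\in\cV .
\end{equation}

\emph{The exponent $1/k$.} Let $\Omega=(0,1)^k$, $\cY=H_0^1(\Omega)$ and $D=\nabla$. Let $E(X)$ be the constant field $e(X):=(\Phi(\xi_1),\dots,\Phi(\xi_k))$, where $\Phi$ is the standard normal distribution function. This is an elliptic structure. It describes a scalar elliptic equation for $e(X)\cdot x+u$ with affine boundary data.

Let $\psi:=\operatorname{dist}(\cdot,\partial\Omega)$, so that $|\nabla\psi|=1$ almost everywhere. For a $\frac12$-Lipschitz function $g\colon\R^k\to[-1,1]$, define
\[
 A_x:=\big\{\big(e+g(e)\nabla\psi(x),\ e-g(e)\nabla\psi(x)\big):e\in\R^k\big\}.
\]
This set is monotone because $|e-e'|^2-|g(e)-g(e')|^2\ge0$. The function $u=g(e(X))\psi$ satisfies \eqref{eq:balance} with $\sigma=e(X)-\nabla u$. Hence $F(X)=g(e(X))\psi$ belongs to $\cF_\infty(1+\sqrt k)$.

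Divide the unit cube into $n^k$ equal cubes $P$, where $n=\lceil(2m)^{1/k}\rceil$. Let $g=\pm\frac12\operatorname{dist}(\cdot,\partial P)$ on each $P$, with independent uniform signs, and let $g=0$ elsewhere. Each evaluation of $F$ reveals at most one sign. After $m$ evaluations, at least half of the signs are still conditionally uniform. Since $e(X)$ is uniform on the cube and $\|\psi\|_\cY=1$, the mean square error is at least $cn^{-2}$. This proves (b) whenever $\gamma=1/k$.

\emph{The remaining exponents: construction.} We first let the structure depend on $m$. Let $v$ be the last coordinate vector of $\R^k$, and choose parameters as follows.
\[
\begin{array}{l|c|c|c|c|c}
 \text{case}&\gamma&T&\Lambda&N&e_1,\dots,e_N\\ \hline
 \text{general, }k\le3&1/4&2m&T^{1/4}&2&\pm v\\
 \text{elliptic, }k=1&1/2&2m&1&2&\pm v\\
 \text{elliptic, }k=2&2/5&\lceil(4m)^{4/5}\rceil&1&\lfloor\sqrt8\,T^{1/4}\rfloor&e_j=(j/N,0)
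\end{array}
\]
Put $\tau:=1/(8\sqrt T)$ and $r:=\Lambda^2\tau\le1/8$. In every case,
\begin{equation}\label{eq:params}
 N\ge2,\qquad 4m\le TN\le Cm,\qquad \Lambda\tau\ge cm^{-\gamma}.
\end{equation}
Let $\Omega=\{1,\dots,T\}$ with the uniform measure, $\cY=\R$ and $Du=\Lambda uv$. This is elliptic if $\Lambda=1$. Let $E(X)(x):=e_{j_x(X)}$, where $j_x(X)$ is a function of $\xi_x$ that is uniformly distributed on $\{1,\dots,N\}$.

For $\theta\in[-\frac18,\frac18]^{T\times N}$, let $A_x$ consist of all pairs
\[
 \big(e_j+sv,\ e_j+(n-\theta_{x,j})v\big),\qquad 1\le j\le N,\quad |s|\le r,\quad |n|\le\tfrac18,
\]
in which $n$ lies in the normal cone of $[-r,r]$ at $s$. We check monotonicity. For two pairs with the same index $j$, the relevant product is $(s-s')(n-n')\ge0$. For different indices and $e_j=\pm v$, it is a product of two numbers of the same sign. For different indices in the last row of the table, it is at least $N^{-2}-r/2\ge0$.

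Let $\bar\theta(X):=T^{-1}\sum_x\theta_{x,j_x(X)}$, and write $[y]_a$ for the projection of $y$ onto $[-a,a]$. Take $u=\Lambda[\bar\theta]_\tau$, $s=\Lambda u$ and $n=\bar\theta-[\bar\theta]_\tau$. The pair $(s,n)$ is admissible, and $u+\Lambda(n-\bar\theta)=0$, which is \eqref{eq:balance}. Thus $F=\Lambda[\bar\theta]_\tau$ lies in $\cF_\infty(2)$. Substituting $\theta=g/(8b)$, with $b>0$ and $g\in[-b,b]^{T\times N}$, we obtain
\begin{equation}\label{eq:family}
 F(X)=\frac{\Lambda\tau}b\,\big[\langle g,\chi(X)\rangle\big]_b,\qquad
 \chi(X):=T^{-1/2}\big(\one_{\{j=j_x(X)\}}\big)_{x,j}.
\end{equation}

\emph{The remaining exponents: error bound.} Consider an algorithm that estimates $[\langle g,\chi(\cdot)\rangle]_b$. We may assume that it is defined on all data and that its output takes values in $[-b,b]$. Run it on a standard Gaussian vector $g$. Condition on the seed and on the $m$ unclipped values $\langle g,\chi(X_i)\rangle$. By induction over the queries, $g$ is then Gaussian, and its covariance is an orthogonal projection $P$ of corank at most $m$.

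We have $|\chi|=1$ and $|\E\chi|^2=1/N$. Since the $j_x$ are independent, the covariance of $\chi$ has operator norm at most $1/(TN)$. As an estimate of $\langle g,\chi(\cdot)\rangle$, the output therefore has conditional mean square error at least
\[
 \int|P\chi|^2\,d\mu\ge1-\frac1N-\frac m{TN}\ge\frac14 .
\]
Now take $b=C\sqrt{\log(em)}$ with $C$ large. Clipping changes the standard Gaussian $\langle g,\chi(X)\rangle$ by at most $1/8$ in root mean square. So the mean square error for the clipped target is at least $9/64$. The event $g\notin[-b,b]^{T\times N}$ contributes at most $4b^2\cdot2TNe^{-b^2/2}\le1/64$. Some $g\in[-b,b]^{T\times N}$ thus has mean square error at least $1/8$. By \eqref{eq:params} and \eqref{eq:family}, this structure satisfies
\[
 e_m(\cF_\infty(2))\ge c\,m^{-\gamma}\log^{-1/2}(em).
\]

\emph{One structure for all $m$.} Take the structures for $m=2^l$, $l\ge1$, and put $\omega_l:=1/(l(l+1))$. Let $\Omega$ be the disjoint union of their index sets, with $\nu=\sum_l\omega_l\nu_l$. Let $\cY$ be the sequence space with $\|u\|_\cY^2=\sum_l\omega_lu_l^2$. Let $E$ and $D$ act componentwise, the latter on its maximal domain. This structure is elliptic if all its components are, and \eqref{eq:balance} decouples.

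Given $m$, use the family \eqref{eq:family} in the first component with $2^l\ge m$, and take $\theta=0$ in all others. The lower bound is multiplied by $\omega_l^{1/2}\ge c/\log(em)$. This proves (b). \qed

\subsection{Discussion}

Monotonicity alone does not remove the curse of sample complexity. By Minty's theorem \cite{Min}, the resolvents of maximal monotone operators on a Hilbert space are exactly the maps $(\Id+G)/2$ with $G$ $1$-Lipschitz, so they are as hard to learn as all Lipschitz operators. Nor does Theorem~\ref{thm:main} follow from compactness. In the first structure of the lower bound, $\cF_\infty(1+\sqrt k)$ contains every constant operator with $|\nabla u|\le1$, and these do not form a precompact set. The proof covers only the laws at a single point, and it uses that every sample carries information about every point.

The laws in that structure are single-valued and Lipschitz, and they already force the exponent $1/k$. Jumps and unknown constraints therefore cost at most logarithmic factors in the elliptic case when $k\ge3$. For $k\ge4$, the same is true of a complete loss of ellipticity. In low rank they have a price, as the exponents $2/5$ and $1/4$ show. The exponent $2/(k+3)$ also arises in the estimation of convex bodies from noisy support functions \cite{Gun}.

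Finally, \eqref{eq:online} holds for every sequence of inputs. For uniformly bounded states and fluxes, the same rates thus bound the average prediction error when the inputs are dependent or adversarial.

\section{Polynomial $s$-term approximation}\label{sec:poly}

We return to Example~\ref{ex:obstacle}. Let $u_0:=\sin(\pi x_1)\sin(\pi x_2)$, and let $F$ be the obstacle-to-solution operator with load $f=-\Delta u_0$. Then $F(X)$ is the projection of $u_0$ onto $\{u\ge X\}$ in $H_0^1(\Omega)$. For $i=(j,l)\in\mathbb N^2$, let
\[
 \phi_i:=\frac{2\sin(\pi jx_1)\sin(\pi lx_2)}{\pi\sqrt{j^2+l^2}} .
\]
Let $\mu$ be the law of $X=\sum_i\sqrt{\lambda_i}\,\xi_i\phi_i$, with independent standard Gaussians $\xi_i$. We assume that
\begin{equation}\label{eq:spectrum}
 \lambda_i>0\quad\text{for all }i,\qquad\sum_{j,l}jl\sqrt{\lambda_{(j,l)}}<\infty .
\end{equation}
This covers the covariances $(-\Delta)^{-a}$ with $a>4$ and all spectra that decay faster.

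Let $H_n$ be the normalized Hermite polynomials, and put $H_{\bm\alpha}:=\prod_iH_{\alpha_i}(\xi_i)$ for finitely supported multi-indices $\bm\alpha$. Write $F=\sum_{\bm\alpha}Y_{\bm\alpha}H_{\bm\alpha}$ with $Y_{\bm\alpha}\in\cY$, and let $F_S$ be the sum over $\bm\alpha\in S$.

\begin{theorem}[Subalgebraic best $s$-term error]\label{thm:hermite}
Under \eqref{eq:spectrum}, for every $\beta>0$,
\[
 \lim_{s\to\infty}s^\beta\inf_{|S|\le s}\|F-F_S\|_{L^2_\mu}=\infty .
\]
\end{theorem}

\begin{proof}
We regard $F$ as a function of $\xi=(\xi_i)$. For a finite set $I\subset\mathbb N^2$, signs $\epsilon_i=\pm1$ and $h>0$, let $T_i$ be the shift of $\xi_i$ by $\epsilon_ih$, and put
\[
 \mathcal D_h:=\prod_{i\in I}(T_i-\Id)^{12}.
\]
Constants in this proof do not depend on $h$ or $s$.

\emph{Step 1.} We show that for every $d$ there are a set $I$ of $d$ indices and signs such that
\begin{equation}\label{eq:kink}
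 \liminf_{h\to0}h^{-5}\|\mathcal D_hF\|_{L^1_\mu}>0 .
\end{equation}
Let $w_i:=\sqrt{\lambda_i}\,\phi_i/u_0$. This is a positive multiple of $U_{j-1}(\cos\pi x_1)U_{l-1}(\cos\pi x_2)$, where the $U_n$ are the Chebyshev polynomials of the second kind. We have $\|w_i\|_{C^1}\le Cjl\sqrt{\lambda_i}$. So $W:=\sum_i\xi_iw_i$ converges almost surely in $C^1(\overline\Omega)$, and $X=u_0W$.

For $o:=(1,1)$, the function $w_o$ is a positive constant. Put $y:=(\xi_i)_{i\ne o}$, $W_y:=W-\xi_ow_o$ and
\[
 \tau(y):=\big(1-\max_{\overline\Omega}W_y\big)/w_o .
\]
If $\xi_o\le\tau(y)$, then $X\le u_0$, and hence $F(X)=u_0$.

The function $\tau$ is concave. It is therefore almost surely differentiable with respect to every finite set of variables, and $\partial_i\tau(y)=-w_i(x^*)/w_o$ for any maximizer $x^*$ of $W_y$. Consecutive Chebyshev polynomials have no common zero, so infinitely many of these derivatives are nonzero. By countability, there are a set $I'\not\ni o$ of $d-1$ indices, signs $\epsilon_i$, a number $c_0\in(0,\frac12]$ and a set $G$ of positive probability with the following properties. For $y\in G$, the function $\tau$ is differentiable at $y$ in the variables from $I'$, we have $\epsilon_i\partial_i\tau(y)\ge2c_0$ for all $i\in I'$, and $\|W_y\|_{C^1}\le1/c_0$. Put $I:=I'\cup\{o\}$ and $\epsilon_o:=-1$.

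Fix $y\in G$ and suppose that $c_0h/2\le\xi_o-\tau(y)\le c_0h$. Every nonzero shift that occurs in $\mathcal D_h$ decreases $\xi_o-\tau$ by at least $2c_0h-o(h)$. For small $h$, the operator $F$ therefore equals $u_0$ at all shifted points. Since $\mathcal D_h$ annihilates constants, $\mathcal D_hF=F(X)-u_0$ at the point under consideration.

Moreover, $\max W\ge1+w_oc_0h/2$. So $W\ge1+ch$ on a square of side $ch$ inside $\Omega$. On any such square, $u_0$ has $L^2$-norm at least $c'h^3$. Since $F(X)\ge X$, we obtain
\[
 \|F(X)-u_0\|_\cY\ge\|F(X)-u_0\|_{L^2}\ge\|u_0(W-1)_+\|_{L^2}\ge c''h^4 .
\]
The admissible values of $\xi_o$ form an interval of length $c_0h/2$. Integrating in $\xi_o$ and applying Fatou's lemma in $y$ gives \eqref{eq:kink}.

\emph{Step 2.} Suppose that the theorem fails for some $\beta$. Then, for infinitely many $s$, there is a set $S$ with $|S|\le s$ and $\|F-F_S\|_{L^2_\mu}\le Cs^{-\beta}$. Take $I$ from Step~1 with $d\ge72+36/\beta$, and put $n:=s^{\beta/6}$.

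For $j\ge1$ one has $|H_j(t)|\le Cj^{-1/12}e^{t^2/4}$ for all $t\in\R$ \cite[Thm.~8.91.3]{Sze}. Hence the Gaussian $L^{3/2}$-norm of $H_j$ is at most $\min\{1,Cj^{-1/12}\}$. Also, $F\in L^3_\mu$, because $\|F(X)-u_0\|_\cY\le\|X-u_0\|_\cY$. If $\alpha_i>n$ for all $i\in I$, H\"older's inequality therefore gives $\|Y_{\bm\alpha}\|_\cY\le Cn^{-d/12}$. The terms of $F_S$ of this kind have total $L^2_\mu$-norm at most $C\sqrt s\,n^{-d/12}\le Cn^{-6}$.

Assign each remaining term of $F_S$ to one $i\in I$ with $\alpha_i\le n$. This gives a decomposition
\[
 F=R+\sum_{i\in I}P_i,\qquad\|R\|_{L^2_\mu}\le Cn^{-6},\qquad\|P_i\|_{L^2_\mu}\le\|F\|_{L^2_\mu},
\]
where $P_i$ is a polynomial of degree at most $n$ in $\xi_i$. From $H_j'=\sqrt j\,H_{j-1}$ we get $\|\partial_i^{12}P_i\|_{L^2_\mu}\le Cn^6$.

By the Cauchy--Schwarz inequality, shifts of the variables in $I$ by bounded amounts are uniformly bounded from $L^2_\mu$ to $L^1_\mu$. Furthermore, $(T_i-\Id)^{12}P_i$ equals $h^{12}$ times an average of shifts of $\partial_i^{12}P_i$. With $h=1/n$ we conclude that
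\[
 \|\mathcal D_hF\|_{L^1_\mu}\le C(n^{-6}+h^{12}n^6)\le Ch^6
\]
along a sequence $h\to0$. This contradicts \eqref{eq:kink}.
\end{proof}

The index set in Theorem~\ref{thm:hermite} may depend on $F$. The theorem thus applies to every method that returns $s$ Hermite terms, including adaptive and compressed sensing methods.

\section{Conclusions}

Solution operators of variational inequalities and degenerate equations with a local monotone law can be learned at an algebraic rate, under any input distribution for which states and fluxes have a moment of order above two. For bounded states and fluxes, the optimal exponent is $\min\{1/k,1/4\}$ in general and $\min\{1/k,2/(k+3)\}$ in the elliptic case. This gives a class of the kind requested in \cite{AGM,BFN}. The obstacle problem escapes the curse of sample complexity, although Hermite approximation of it does not converge algebraically. An efficient algorithm with these rates and the optimal rates for noisy data remain to be found.

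\begin{thebibliography}{99}\small
\bibitem{ADM} B. Adcock, N. Dexter and S. Moraga. Optimal deep learning of holomorphic operators between Banach spaces. \emph{NeurIPS}, 2024.
\bibitem{AGM} B. Adcock, M. Griebel and G. Maier. The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440.
\bibitem{AGM2} B. Adcock, M. Griebel and G. Maier. Near-optimal learning of Gaussian Sobolev operators. arXiv:2607.11921.
\bibitem{AMP} B. Adcock, G. Maier and R. Parhi. Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.
\bibitem{BPS} A. B\"armann, S. Pokutta and O. Schneider. Emulating the expert: inverse optimization through online learning. \emph{ICML}, 2017.
\bibitem{BC} P. B\'enilan and M. G. Crandall. Completely accretive operators. In \emph{Semigroup Theory and Evolution Equations}. Dekker, 1991.
\bibitem{BGP} D. Bertsimas, V. Gupta and I. C. Paschalidis. Data-driven estimation in equilibrium using inverse optimization. \emph{Math. Program.} 153, 2015.
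\bibitem{BHT} N. Boull\'e, D. Halikias and A. Townsend. Elliptic PDE learning is provably data-efficient. \emph{Proc. Natl. Acad. Sci. USA} 120, 2023.
\bibitem{Bre} H. Br\'ezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{Bro} E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.} 17, 1976.
\bibitem{BFN} S. Brugiapaglia, N. R. Franco and N. H. Nelsen. A short tour of operator learning theory: convergence rates, statistical limits, and open questions. arXiv:2603.00819.
\bibitem{CGGG} N. Cesa-Bianchi, P. Gaillard, C. Gentile and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. \emph{COLT}, 2017.
\bibitem{CL} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
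\bibitem{CO} S. Conti and M. Ortiz. A well-posed variational approach to the identification and convergent approximation of material laws from boundary data. arXiv:2501.02978.
\bibitem{FKY} T. Furuya, Y. Korolev and T. Yaguchi. Approximation of maximally monotone operators: a graph convergence perspective. arXiv:2605.12301.
\bibitem{GG} P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. \emph{COLT}, 2015.
\bibitem{Gun} A. Guntuboyina. Optimal rates of convergence for convex set estimation from support functions. \emph{Ann. Statist.} 40, 2012.
\bibitem{HWZ} L. D. Hoang, S. Wang and J. Zech. Minimax operator learning for holomorphic maps between Hilbert spaces. arXiv:2610.07295.
\bibitem{HS} K.-H. Hoffmann and J. Sprekels. On the identification of parameters in general variational inequalities by asymptotic regularization. \emph{SIAM J. Math. Anal.} 17, 1986.
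\bibitem{Hos} B. Hosseini, A. Hsu, Y. Jalalian, J. F. Osorio Ramirez and H. Owhadi. Data-efficient kernel methods for learning differential equations and their solution operators: algorithms and error analysis. arXiv:2503.01036.
\bibitem{KO} T. Kirchdoerfer and M. Ortiz. Data-driven computational mechanics. \emph{Comput. Methods Appl. Mech. Engrg.} 304, 2016.
\bibitem{KLM} N. B. Kovachki, S. Lanthaler and H. Mhaskar. Data complexity estimates for operator learning. arXiv:2405.15992.
\bibitem{Liu} Y. Liu. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.
\bibitem{Min} G. J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29, 1962.
\bibitem{RS} A. Rakhlin and K. Sridharan. Online non-parametric regression. \emph{COLT}, 2014.
\bibitem{Rod} J.-F. Rodrigues. \emph{Obstacle Problems in Mathematical Physics}. North-Holland, 1987.
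\bibitem{SS} C. Schwab and A. Stein. Deep solution operators for variational inequalities via proximal neural networks. \emph{Res. Math. Sci.} 9, 2022.
\bibitem{Sze} G. Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society, 1975.
\bibitem{Vaz} J. L. V\'azquez. \emph{The Porous Medium Equation}. Oxford University Press, 2007.
\end{thebibliography}

\appendix
\section{Solvability of the model problem}\label{app}

Identify $\cV^*$ with $\cV$, and let $G(u):=D^*\hat a_i(\cdot,E(X)+Du)$. By Proposition~\ref{prop:game}, $G$ is monotone and $L$-Lipschitz on $\cV$, with $L$ independent of $X$ and of the data. The sum $B_X+G$ is strongly monotone on $\cV$. In the elliptic case this follows from \eqref{eq:strong}. Otherwise it follows from \eqref{eq:strong} together with the strong monotonicity of $\kappa$.

Fix $\lambda>0$ with $\lambda L<1$. For $y\in\cV$, the map $u\mapsto(\Id+\lambda B_X)^{-1}(y-\lambda G(u))$ is a strict contraction. Its fixed point is $(\Id+\lambda(B_X+G))^{-1}y$, so this resolvent is defined on all of $\cV$. By strong monotonicity, the resolvent is itself a strict contraction. Its fixed point is the unique solution of \eqref{eq:model}.

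The weights $\pi_{i,v}$ are bounded and continuous. By dominated convergence, $G(u)$ is therefore jointly continuous in $u$, $E(X)$ and $(\hat p_l,p_l)_{l<i}\in\cH^{2(i-1)}$. Both fixed points above are limits of Picard iterations. By induction on $i$, the solution $\widehat F_i(X)$ is jointly measurable in $X$ and the first $i-1$ samples.

\end{document}
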